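# LIKELIHOOD RATIO OF REDUNDANT NEURAL NETWORKS AND RUNS OF SUCCESSES

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the $\log n$ lower bound of Fukumizu (2003) for the likelihood ratio of unidentifiable regression models, including multilayer perceptrons with two redundant hidden units. When the sample is sorted by input, it contains a run of order $\log n$ consecutive observations, each of which favors raising the regression function by one. Raising the function on this run gives the bound. The proof uses no expansion of the likelihood, no normal approximation and no consistency theorem. It needs fewer assumptions than the original proof, and it yields the bound almost surely.

*AMS subject classifications.* Primary 62F12; secondary 60F15.

*Key words and phrases.* Likelihood ratio, unidentifiable model, multilayer perceptron, longest run.

## 1. Introduction

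This paper is concerned with the growth of the log likelihood ratio (LR) when a regression model is larger than the true function requires. In a regular parametric model the LR is bounded in probability. In a neural network with redundant hidden units the true parameter is unidentifiable, and the LR can diverge with the sample size $n$.

Hartigan (1985) found such divergence in normal mixtures. For networks fitted by least squares, the order $\log n$ was obtained by Hagiwara, Kuno and Usui (2000); see also Hagiwara (2002). Fukumizu (2003, Theorem 3 and Corollary 1) proved a $\log n$ lower bound for general noise models, including binary outputs. His proof considers $n^\gamma$ nearly orthogonal score functions at once. It requires a Berry–Esseen inequality in growing dimension, a uniform consistency bound for $n^\gamma$ maximum likelihood estimators, and a uniform quadratic expansion of their likelihoods. I know of no other proof in this generality. Later work has examined the role of the size of the weights [Hagiwara and Fukumizu (2008)] and the limit law for compact parameter sets [Rynkiewicz (2013)].

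In this paper, those three steps are replaced by the elementary lower bound for the longest run of heads in coin tossing [Erdős and Rényi (1970)]. The perturbation of the true function has a fixed height, and its location is chosen after seeing the data, so its likelihood can be written down exactly. Section 2 proves a general bound in this way. Section 3 checks that Fukumizu's theorem and corollary are special cases. These two sections contain the whole proof.

The Appendix holds two supplements which that proof does not use. One finds the best constant in the general bound. The other recovers the qualitative divergence results, Theorems 1 and 2 of Fukumizu (2003).

## 2. Logarithmic growth of likelihood ratio in regression models

**2.1. Preliminaries.** For $u\in\mathbb R$, let $r(y|u)$ be a probability density on a measure space $(\mathcal Y,\mathcal B_y,\mu_y)$, and let $P_u$ be the corresponding law. Let $Q$ be a probability on $\mathbb R$ with Lebesgue density $q$. The true function $\varphi_0$ is measurable, with $|\varphi_0|\le B<\infty$. The observations $(X_i,Y_i)$, $i\ge1$, are i.i.d. with density $f_0(x,y)=r(y|\varphi_0(x))q(x)$.

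For a class $\mathcal F$ of measurable real functions on $\mathbb R$, the LR is

$$
\Lambda_n=\sup_{\varphi\in\mathcal F}L_n(\varphi),\qquad
L_n(\varphi)=\sum_{i=1}^n\log\frac{r(Y_i|\varphi(X_i))}{r(Y_i|\varphi_0(X_i))}.
\tag{1}
$$

The denominators are almost surely positive. Every lower bound below uses only countably many members of $\mathcal F$, so measurability of the supremum causes no difficulty. We write $\chi_I$ for the indicator of $I$ and use the following assumptions.

**CONDITIONS ON THE NOISE MODEL (N).**

1. For every $y$, the map $u\mapsto r(y|u)$ is continuous.
2. For every $u$, the laws $P_u$ and $P_{u+1}$ are distinct and mutually absolutely continuous.

**CONDITION ON THE REGRESSION CLASS (R).** For every bounded closed interval $I$, some sequence in $\mathcal F$ converges $Q$-a.e. to $\varphi_0+\chi_I$.

**2.2. Sorted sample and likelihood ratio.** If a sequence in $\mathcal F$ converges $Q$-a.e. to a real function $\psi$, then almost surely it converges at every $X_i$. By N-1,

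$$
\Lambda_n\ge L_n(\psi)\qquad\text{almost surely.}
\tag{2}
$$

The inputs are almost surely distinct. Sort them as $X_{(1)}<\dots<X_{(n)}$, let $Y_{(i)}$ be the output paired with $X_{(i)}$, and put

$$
u_i=\varphi_0(X_{(i)}),\qquad
\ell_i=\log\frac{r(Y_{(i)}|u_i+1)}{r(Y_{(i)}|u_i)}.
$$

The sorting depends only on the inputs. Hence, given the inputs, the $Y_{(i)}$ are independent with laws $P_{u_i}$.

For any $a\le b$, there is a closed interval $I$ with rational endpoints which contains $X_{(a)},\dots,X_{(b)}$ and none of the other inputs. For this interval, $L_n(\varphi_0+\chi_I)=\ell_a+\dots+\ell_b$. Under R, we may apply (2) to the countably many rational intervals simultaneously, and we obtain

$$
\Lambda_n\ge\max_{1\le a\le b\le n}(\ell_a+\dots+\ell_b)\qquad\text{almost surely.}
\tag{3}
$$

**2.3. Lower bound of the likelihood ratio.** By (3), it is enough to find a long run of terms $\ell_i$ which exceed a fixed positive number.

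**THEOREM 1.** *Under the conditions* N *and* R*, there exists $\delta>0$ such that, for all sufficiently large $n$,*

$$
\operatorname{Prob}(\Lambda_n<\delta\log n)\le\exp(-n^{1/3}).
\tag{4}
$$

**REMARK.** By the Borel–Cantelli lemma, almost surely $\Lambda_n\ge\delta\log n$ for all large $n$.

**PROOF OF THEOREM 1.** For $0<\eta<1$, define

$$
p_\eta(u)=\int r(y|u)\,\mathbf 1\{r(y|u+1)>e^\eta r(y|u)\}\,d\mu_y,
\qquad U_\eta=\{u\mid p_\eta(u)>\eta\}.
$$

The integrand is lower semicontinuous in $u$ by N-1, so $U_\eta$ is open by Fatou's lemma.

As $\eta\downarrow0$, $p_\eta(u)$ increases to the $P_u$-probability of the set $\{y\mid r(y|u+1)>r(y|u)\}$. This set has positive $P_{u+1}$-probability because the two laws differ, and hence positive $P_u$-probability by N-2. Thus the open sets $U_\eta$ increase to $\mathbb R$. By compactness we can fix $\eta$ with $[-B,B]\subset U_\eta$.

Given the inputs, the events $\{\ell_i>\eta\}$ are then independent, and each has probability greater than $\eta$. For $n\ge2$, put

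$$
k=\left\lceil\frac{\log n}{2\log(1/\eta)}\right\rceil,
\qquad\text{so that}\qquad \eta^k\ge\eta\, n^{-1/2}.
$$

Take $\lfloor n/k\rfloor$ disjoint blocks of $k$ consecutive indices. If $\ell_i>\eta$ throughout one block, then $\Lambda_n\ge\eta k$ by (3). Therefore

$$
\operatorname{Prob}(\Lambda_n<\eta k)\le(1-\eta^k)^{\lfloor n/k\rfloor}
\le\exp\bigl(-\eta\, n^{-1/2}\lfloor n/k\rfloor\bigr).
$$

Since $k=O(\log n)$, this gives (4) with $\delta=\eta/\{2\log(1/\eta)\}$. $\square$

## 3. Likelihood ratio of locally conic models and multilayer perceptrons

**3.1. The models.** A multilayer perceptron with $H$ hidden units is a function

$$
\varphi(x;\theta)=\sum_{j=1}^H b_j\tanh(a_jx+c_j)+d,\qquad\theta\in\mathbb R^{3H+1}.
$$

Let $\mathcal M_H$ denote the class of these functions. Fukumizu's general theorem concerns locally conic models with regression functions $\varphi_0+\beta w$, where $\beta\in\mathbb R$ and $w$ ranges over a family $\mathcal W$. He imposes three groups of conditions on the noise, called NM1, NM2 and NM3. We keep only the following.

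**CONDITIONS ON THE NOISE MODEL (NM).**

1. For every $y$, the map $u\mapsto r(y|u)$ is continuously differentiable.
2. The laws $P_u$ are pairwise distinct.
3. The Fisher information $G(u)=E_{P_u}[(\partial_u\log r(y|u))^2]$ is finite, positive and continuous in $u$.
4. The laws $P_u$ are mutually absolutely continuous.

Items 1–3 are his NM1. Item 4 corresponds to his standing assumption of a common support. It also follows from his NM2-1, which requires $E_{P_\xi}|\log r(y|u)|<\infty$ for all $\xi$ and $u$, and so forces $r(y|u)>0$ for $P_\xi$-a.e. $y$. Clearly NM implies N.

For an interval $I$, put $M(I)=\int_IG(\varphi_0(x))\,dQ(x)$. By NM-3 and the boundedness of $\varphi_0$, this number is finite, and it is zero only if $Q(I)=0$.

**3.2. Asymptotic order of the likelihood ratio.**

**THEOREM 2.** *Assume* NM*. Let $\mathcal W$ be a family of measurable functions such that, for every $\varepsilon>0$ and every bounded closed interval $I$ with $M(I)>0$, some $w\in\mathcal W$ satisfies*

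$$
\left\|\frac{\partial\log r(y|\varphi_0(x))}{\partial u}
\left(w(x)-\frac{\chi_I(x)}{\sqrt{M(I)}}\right)\right\|_{L^2(f_0)}<\varepsilon.
\tag{5}
$$

*Then the LR of $\mathcal F=\{\varphi_0+\beta w\mid w\in\mathcal W,\ \beta\in\mathbb R\}$ satisfies* (4) *for some $\delta>0$. In particular,*

$$
\lim_{n\to\infty}\operatorname{Prob}\left(\frac{\Lambda_n}{\log n}\ge\delta\right)=1.
\tag{6}
$$

**REMARK.** This contains Theorem 3 of Fukumizu (2003), which asserts that the lower limit of the probability in (6) is positive. Condition (5) is his hypothesis (iii). His pointwise bounds (i) and (ii), the normalization of the scores, and the moment and growth conditions in NM2 and NM3 are not needed.

**COROLLARY 1.** *Let $\mathcal F=\mathcal M_H$ and $\varphi_0\in\mathcal M_K$ with $K\le H-2$. Under* N*, and in particular under* NM*, the conclusions* (4) *and* (6) *hold for some $\delta>0$.*

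**PROOF OF THEOREM 2.** By Theorem 1, it suffices to check R. If $M(I)=0$, then $\chi_I=0$ $Q$-a.e., and we take $\beta=0$. Otherwise, choose $w_j$ satisfying (5) with $\varepsilon=2^{-j}$. Squaring, integrating out $y$ and summing over $j$ gives

$$
\int G(\varphi_0(x))\sum_{j\ge1}\left(w_j(x)-\frac{\chi_I(x)}{\sqrt{M(I)}}\right)^2dQ(x)<\infty.
$$

Since $G>0$, the series converges $Q$-a.e. Hence $\varphi_0+\sqrt{M(I)}\,w_j\to\varphi_0+\chi_I$ $Q$-a.e. $\square$

**PROOF OF COROLLARY 1.** The function $\varphi_0$ is bounded. For $I=[a,b]$, the functions

$$
\varphi_0(x)+\tfrac12\tanh\bigl(j(x-a)\bigr)-\tfrac12\tanh\bigl(j(x-b)\bigr)
$$

belong to $\mathcal M_H$. As $j\to\infty$, they converge to $\varphi_0(x)+\chi_I(x)$ for $x\ne a,b$. Thus R holds, and Theorem 1 applies. $\square$

The approximation of an indicator by two sigmoids, and the use of many disjoint intervals, are taken from Fukumizu (2003). Letting redundant units fit a favorable part of the observed noise is also the idea behind the least squares results of Hagiwara, Kuno and Usui (2000) and Hagiwara (2002). Under Gaussian noise, one extreme observation already contributes order $\log n$. Under logistic noise, the contribution of each observation is bounded above, so many observations must contribute together. A run covers both cases.

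## 4. Conclusion

The $\log n$ lower bound follows from two facts. The model can approximate a unit shift of the true function on any block of consecutive inputs, and some block of logarithmic length consists entirely of observations which favor this shift. For multilayer perceptrons with two redundant units, the bound therefore holds almost surely for every continuous, identifiable noise model with a common support.

## APPENDIX

**A.1. The constant in the lower bound.** The right side of (3) is the maximum of the CUSUM statistic of Page (1954). For i.i.d. summands its logarithmic growth is classical [Iglehart (1972); Dembo and Karlin (1991); see also Fang and Siegmund (2016)]. The usual change of measure at a first passage time adapts to our setting.

**THEOREM 3.** *Under* N *and* R*, $\liminf_n\Lambda_n/\log n\ge1$ almost surely. If $\mathcal F$ consists exactly of the functions $\varphi_0+\chi_I$ in* R*, then $\Lambda_n/\log n\to1$ in probability.*

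**PROOF.** Fix $0<\varepsilon<1$, and take $\eta$ from the proof of Theorem 1. For $|u|\le B$,

$$
\begin{aligned}
\int\sqrt{r(y|u)\,r(y|u+1)}\,d\mu_y
&=1-\tfrac12\int\Bigl(\sqrt{r(y|u+1)}-\sqrt{r(y|u)}\Bigr)^2d\mu_y\\
&\le1-\tfrac\eta2(e^{\eta/2}-1)^2=:\rho\in(0,1).
\end{aligned}
$$

Define $A>0$ by $\rho^A=e^{-3/2}$, and put $\lambda=e^{-\varepsilon/A}$. The sets

$$
\bigl\{u\bigm| P_{u+1}\{y\mid r(y|u+1)<e^Cr(y|u)\}>\lambda\bigr\}
$$

are open by Fatou's lemma, and by N-2 they increase to $\mathbb R$ as $C\to\infty$. Fix $C>0$ for which this set contains $[-B,B]$.

Put $t=(1-\varepsilon)\log n$ and $k=\lceil At\rceil$. Condition on the inputs, and consider a block of $k$ consecutive indices. Let $S_1,\dots,S_k$ be the partial sums of the $\ell_i$ in this block. Let $P=\bigotimes P_{u_i}$ be the law of its outputs, and let $P'=\bigotimes P_{u_i+1}$. On the first $j$ outputs, $dP/dP'=e^{-S_j}$. Markov's inequality gives

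$$
P'(S_k<t)\le e^{t/2}E_{P'}[e^{-S_k/2}]\le e^{t/2}\rho^k\le e^{-t}.
$$

With $P'$-probability at least $\lambda^k\ge\lambda e^{-\varepsilon t}$, all $k$ increments are less than $C$. If this happens and $S_k\ge t$, then one of the disjoint events

$$
E_j=\{S_1,\dots,S_{j-1}<t\le S_j<t+C\},\qquad1\le j\le k,
$$

occurs. Hence, with $c=\lambda e^{-C}/2$ and for all large $n$, uniformly in the inputs,

$$
P\Bigl(\max_jS_j\ge t\Bigr)\ge e^{-t-C}\sum_jP'(E_j)
\ge e^{-t-C}(\lambda e^{-\varepsilon t}-e^{-t})\ge c\,n^{-1+\varepsilon^2}.
$$

Using $\lfloor n/k\rfloor$ disjoint blocks and (3), we obtain

$$
\operatorname{Prob}\bigl(\Lambda_n<(1-\varepsilon)\log n\bigr)\le\exp\bigl(-c\,n^{-1+\varepsilon^2}\lfloor n/k\rfloor\bigr).
$$

This is summable in $n$, which proves the first assertion.

For the class in the second assertion, $\Lambda_n$ is the positive part of the right side of (3). Given the inputs and $a$, the sequence $\exp(\ell_a+\dots+\ell_b)$, $b\ge a$, is a nonnegative martingale with mean one. The maximal inequality and a union bound over $a$ give $\operatorname{Prob}(\Lambda_n\ge(1+\varepsilon)\log n)\le n^{-\varepsilon}$. $\square$

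**A.2. Divergence without a rate.** For completeness, we prove Theorems 1 and 2 of Fukumizu (2003). The idea of nearly orthogonal scores is due to Hartigan (1985) and Fukumizu, and no novelty is claimed for it. Evaluating the likelihood at a prescribed parameter again removes the need for a consistency theorem.

**THEOREM 4.** *Let $Z_1,Z_2,\dots$ be i.i.d. with density $f_0$ with respect to a measure $\mu$. Suppose that a model with common support contains submodels $g_j(z;\beta)$, $0\le\beta\le b_j$, with $b_j>0$ and $g_j(z;0)=f_0(z)$ for $j\ge1$. Assume that each $g_j$ is three times differentiable in $\beta$. Assume also that, for each $j$ and for $\beta$ near zero, $|\partial_\beta g_j|$ and $|\partial_\beta^2g_j|$ have a $\mu$-integrable bound and $|\partial_\beta^3\log g_j|$ has an $f_0\mu$-integrable bound.*

*If the scores $v_j=\partial_\beta\log g_j(\cdot\,;0)$ have unit norm in $L^2(f_0\mu)$ and tend to zero in probability, then the LR $\Lambda_n$ of the model tends to infinity in probability.*

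**COROLLARY 2.** *Let $\mathcal F=\mathcal M_H$ and $\varphi_0\in\mathcal M_K$ with $K<H$. Assume* NM*. Assume also, as in Fukumizu's* NM2-2*, that $r$ is three times differentiable in $u$ and that, for some $\tau>0$, the quantities*

$$
\int\sup_{|u-\xi|\le\tau}|\partial_u^\nu r(y|u)|\,d\mu_y\quad(\nu=1,2),
\qquad
E_{P_\xi}\sup_{|u-\xi|\le\tau}|\partial_u^3\log r(y|u)|
$$

*are bounded on $|\xi|\le B$. Then $\Lambda_n\to\infty$ in probability.*

**PROOF OF THEOREM 4.** Differentiating $\int g_j\,d\mu=1$ twice gives $Ev_j=0$ and $E\,\partial_\beta^2\log g_j(Z;0)=-1$. By Taylor's formula and the law of large numbers, for each fixed $j$,

$$
\sum_{i=1}^n\log\frac{g_j(Z_i;n^{-1/2})}{f_0(Z_i)}
=\frac1{\sqrt n}\sum_{i=1}^nv_j(Z_i)-\frac12+o_p(1).
$$

Let $(W_j)$ be a centered Gaussian sequence with covariances $E[v_iv_j]$. Fix $T>0$. For a finite set $F$ of indices, put $\pi(F)=\operatorname{Prob}(W_j\le T+\frac12\text{ for all }j\in F)$. The central limit theorem gives

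$$
\limsup_n\operatorname{Prob}(\Lambda_n\le T)\le\pi_*:=\inf_F\pi(F).
$$

For every $\varepsilon>0$, the Cauchy–Schwarz inequality gives $|E[v_iv_j]|\le\varepsilon+(E[v_i^2\mathbf 1\{|v_j|>\varepsilon\}])^{1/2}$. Thus $E[v_iv_j]\to0$ as $j\to\infty$, and $W_j$ is asymptotically independent of $(W_i)_{i\in F}$. With $\Phi$ the standard normal distribution function, it follows that

$$
\pi_*\le\limsup_j\pi(F\cup\{j\})\le\pi(F)\,\Phi(T+\tfrac12).
$$

Taking the infimum over $F$ yields $\pi_*\le\pi_*\Phi(T+\frac12)$, so $\pi_*=0$. $\square$

**PROOF OF COROLLARY 2.** Choose $J_j=(-\infty,t_j]$ with $Q(J_j)=2^{-j}$. The submodels with regression functions $\varphi_0+\beta\chi_{J_j}/\sqrt{M(J_j)}$ satisfy the regularity assumptions of Theorem 4. Their scores have unit norm and vanish for $x\notin J_j$, so they tend to zero in probability.

Each function $\varphi_0+b\chi_{J_j}$ is the $Q$-a.e. limit, as $m\to\infty$, of the networks $\varphi_0(x)+\frac b2\{1-\tanh(m(x-t_j))\}$ in $\mathcal M_H$. The proof of Theorem 4 uses only the countably many functions with $\beta=n^{-1/2}$. Hence (2) transfers its conclusion to $\mathcal M_H$. $\square$
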